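# The length of sequential unanimity voting rules for binary social choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athanasoglou and Bonkoungou showed that, when $n$ voters have strict preferences over two candidates, every neutral and strategy-proof rule can be implemented by consulting groups of voters in a fixed order until one group is unanimous. We determine, up to a constant factor, how many groups this takes in the worst case. Any two groups, including the last, may overlap. With $M=\binom{n}{\lfloor n/2\rfloor}$, at most $(1/4+10/n)M$ groups always suffice, and some rules need more than $(1-1/n)M/64$. The lower bound exceeds the direct counting bound by a factor of order $n$. Weighted rules need only $O(2^{n/2})$ groups, whereas the original algorithm uses on the order of $2^n/\sqrt n$ groups for simple majority. We also show that the original algorithm can output superfluous groups. Finally, using a two-tier form of unanimity, we extend the characterization to the domain with indifferences and ties.

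**Keywords:** binary voting, sequential unanimity rule, strong simple games, neutrality, strategy-proofness, decision lists

## 1 Introduction

A committee that must choose between two candidates can proceed as follows. It asks a first group of members for their opinion. If they agree, their candidate is elected. If they disagree, it turns to a second group, and so on. Athanasoglou and Bonkoungou [2] call these procedures *sequential unanimity rules*. Their main theorem says that the rules obtained in this way are exactly the neutral and strategy-proof ones. The proof is an algorithm, Algorithm 1, that converts the minimal winning coalitions of a rule into a sequence of groups.

The appeal of a sequence is that it can be far shorter than the list of minimal winning coalitions. The theorem does not say how short it can be made, and Algorithm 1 does not find the shortest one. This paper gives a quantitative form of the characterization, with a bound on the length that is optimal up to a constant factor.

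**Contributions.** Let $L(f)$ be the least number of groups in a sequential unanimity rule equal to $f$, and let $M=\binom{n}{\lfloor n/2\rfloor}$. For strict preferences and $n\ge2$, we prove that
$$\Big(1-\frac1n\Big)\frac{M}{64}\;<\;\max_f L(f)\;\le\;\Big(\frac14+\frac{10}{n}\Big)M,$$
where the maximum is over neutral and strategy-proof rules. The worst-case length is therefore $\Theta(2^n/\sqrt n)$.

The upper bound comes from a new algorithm. For large odd $n$, it is about half the length that Algorithm 1 produces for majority rule. The lower bound applies to every possible sequence. It holds for almost all neutral ways of breaking ties in majority voting, where one voter is given a double vote if $n$ is odd. Simply counting sequences gives a bound of order $M/n$, because it takes $n$ bits to name a group. We recover the missing factor of $n$ by showing that these rules can be described with far fewer bits than it takes to write down their sequences.

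For weighted rules the gain over Algorithm 1 is exponential. A second algorithm implements every such rule with at most $2^{\lfloor n/2\rfloor-1}+2^{\lceil n/2\rceil-1}$ groups. It works for the wider class of rules that add the scores of two districts. For two districts of equal size, its guarantee is asymptotically within a factor of two of the best possible.

We also address two questions raised in [2]. We show that the output of Algorithm 1 need not be essential, and we characterize the neutral and strategy-proof rules when voters may be indifferent and the outcome may be a tie.

**A concrete example.** Seven voters decide by simple majority. Every run of Algorithm 1 produces 16 groups. Our second algorithm splits the voters into $\{1,2,3\}$ and $\{4,5,6,7\}$ and produces nine:
$$\big(\{4,5,6,7\},\{1,2,3\},\{4,5,6\},\{4,5,7\},\{4,6,7\},\{5,6,7\},\{1,2\},\{1,3\},\{2\}\big).$$
The sequence looks for the half of the committee with the larger margin, starting from the largest margin possible. With 21 voters, Algorithm 1 produces 167,961 groups and ours produces 1,410.

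**Related work.** The closest work is [2], which builds on Moulin's characterization [14]. Our comparisons and numbered references are to the April 2024 preprint of [2]. Neutral and strategy-proof rules correspond to the strong and proper simple games of Taylor and Zwicker [18]. Strategy-proof choice with indifferences and two outcomes is studied by Larsson and Svensson [11] and by Basile, Rao and Bhaskara Rao [3]. Their representations are also sequential, but use committees rather than unanimous groups.

A sequential unanimity rule is a special decision list in the sense of Rivest [15]. Lists with positive terms are studied in [8], and the size of general lists in [12, 16]. We know of no earlier result that determines the worst-case length of sequential unanimity rules.

Several of our tools are classical. The upper bound refines Lubell's random-order argument [13] and uses the random construction of dominating sets [1]. Lemma 3 is the known fact that an acyclic orientation of a hypergraph is determined by its in-degrees [4], and its proof resembles that of Chow's theorem [5]. Splitting the voters in two follows the meet-in-the-middle method of Horowitz and Sahni [9]. The count of pivotal pairs in Proposition 3 is in the style of Khrapchenko [10].

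## 2 Model

There is a set $N=\{1,\dots,n\}$ of voters, with $n\ge2$, and there are two candidates $a$ and $b$. Until Section 4 preferences are strict, so we identify a profile with the set $X\subseteq N$ of supporters of $a$. A **rule** $f$ selects a candidate at each profile. A set $X$ is **winning** if $f(X)=a$, and **losing** otherwise.

A rule is **strategy-proof** if no voter gains by misreporting. It is **neutral** if exchanging the candidates in the profile exchanges them in the outcome.

**Theorem 1 (Moulin [14]).** *A rule is strategy-proof and neutral if and only if supersets of winning sets are winning and, for each $X$, exactly one of $X$ and $N\setminus X$ is winning.*

For such a rule, $\mathcal C$ denotes the family of minimal winning sets, called the M-winning coalition set in [2]. Any two winning sets meet. Also $N\notin\mathcal C$, since otherwise each $N\setminus\{i\}$ would lose and each singleton would win.

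We write $M=\binom n{\lfloor n/2\rfloor}$ throughout. By Sperner's theorem [17], a family of subsets of $N$ in which no set contains another has at most $M$ members. In particular, $|\mathcal C|\le M$.

**Definition 1** ([2, Definition 6]). Let $(S_1,\dots,S_K)$ be distinct non-empty subsets of $N$, called **groups**, with $|S_K|=1$. The associated **sequential unanimity rule** selects the candidate preferred by the first unanimous group. Its **length** is $K$.

Every such rule is neutral and strategy-proof [2, Proposition 1]. We write $L(f)$ for the least length of a sequential unanimity rule equal to $f$.

Definition 1 lets the last voter belong to earlier groups. This agrees with the formal definition in [2], although the text preceding that definition excludes it. Our lower bounds hold under either reading. Our upper bounds need the formal one, as Proposition 1 shows.

**Algorithm 1 of [2].** Choose a voter $z$ and discard the members of $\mathcal C$ that contain $z$. Then repeatedly choose a set that is inclusion-minimal among those that

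1. have at least two voters,
2. are proper subsets of an undiscarded member of $\mathcal C$, and
3. meet all discarded members,

and discard the members that properly contain it. When no choice remains, output the undiscarded members, then the chosen sets in reverse order, then $\{z\}$. By [2, Theorem 2], the output defines the original rule.

**Proposition 1.** *Let $f$ be majority rule with $n=2m+1$ voters. Every output of Algorithm 1 has length*
$$\binom{2m}{m+1}+1=\Big(\frac12-\frac1{2n}\Big)M+1.$$
*Any sequence for $f$ whose last voter belongs to no earlier group is at least this long.*

**Proof.** The members of $\mathcal C$ are the sets of size $m+1$. After $z$ is chosen, a set satisfying condition 2 omits $z$ and has at most $m$ voters. Its complement contains a member of $\mathcal C$ that includes $z$, so condition 3 fails. The algorithm therefore outputs the members omitting $z$, followed by $\{z\}$.

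Now let the last voter $z$ of a sequence belong to no earlier group. At a profile $X$ with $|X|=m$ and $z\notin X$, voter $z$ is pivotal, so no earlier group is unanimous. Thus all earlier groups have at least $m+1$ voters. Each member of $\mathcal C$ omitting $z$ must contain one of these groups, and so must equal it. ∎

**Connection to strong simple games.** A rule is **weighted** if there are weights $w_i\ge0$ such that $w(X)\ne w(N\setminus X)$ for all $X$, and $X$ wins exactly when $w(X)>w(N\setminus X)$. Here $w(X)=\sum_{i\in X}w_i$. These rules are the weighted strong and proper simple games.

## 3 Short Sequential Unanimity Rules

Our main result is the following.

**Theorem 2.** *Let $n\ge2$ and let preferences be strict.*

1. *A rule is strategy-proof and neutral if and only if it is a sequential unanimity rule of length at most $(1/4+10/n)M$.*
2. *Some strategy-proof and neutral rule $f$ has $L(f)>(1-1/n)M/64$.*
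3. *Every weighted rule $f$ has $L(f)\le 2^{\lfloor n/2\rfloor-1}+2^{\lceil n/2\rceil-1}$.*

The three parts are proved in Sections 3.1, 3.2 and 3.3.

It is convenient to work with arbitrary finite sequences of non-empty groups, which we call **lists**. A list **implements** $f$ if, at every profile, some group is unanimous and the first such group prefers the candidate selected by $f$. A group that is not unanimous is **split**.

**Lemma 1.** *Let $f$ be neutral and strategy-proof.*

*(a) A list implements $f$ if and only if every $C\in\mathcal C$ contains some group and meets all groups preceding the first one that it contains.*

*(b) If a list of length $K$ implements $f$, then $L(f)\le K$.*

**Proof.** (a) Suppose the list implements $f$. At profile $C$, the first unanimous group lies inside $C$ and all earlier groups are split. This gives the condition.

Conversely, assume the condition and consider any profile. The supporters of the candidate selected by $f$ include some $C\in\mathcal C$. The first group inside $C$ is unanimous for this candidate. Every earlier group meets $C$, so none is unanimous for the other candidate.

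(b) The last group is unanimous whenever it is reached, so we may replace it by any one of its members. Then cut the list after its first singleton and keep only the first occurrence of each group. No outcome changes, and the result satisfies Definition 1. ∎

### 3.1 From M-winning coalition rules to short sequences

#### 3.1.1 General description of Algorithm A

Call $C,C'\in\mathcal C$ **neighbors** if $C\cup C'=N$ and $|C\cap C'|=1$. Equivalently, $C'=(N\setminus C)\cup\{i\}$ for some $i\in C$. Let $d(C)$ be the number of neighbors of $C$, so that $d(C)\le|C|$.

Once $C$ has been found to be split, its complement can safely be consulted, even though it is losing. Indeed, if $N\setminus C$ is unanimous, some member of $C$ sides with it, and together they win. For example, under majority among five voters, $\{3,4\}$ may be consulted right after $\{1,2,5\}$. It then does the work of $\{1,3,4\}$, $\{2,3,4\}$ and $\{3,4,5\}$.

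Thus two groups take care of all the neighbors of $C$. This handles coalitions with many neighbors cheaply. Lemma 2 below shows that there cannot be too many coalitions with few neighbors.

> **Algorithm A.** **Input:** $\mathcal C$, a subfamily $\mathcal P\subseteq\mathcal C$, and a voter $z$. **Output:** a list.
>
> 1. For each $C\in\mathcal P$, append $C$ and then $N\setminus C$.
> 2. Append every $C\in\mathcal C$ that omits $z$ and has no neighbor in $\mathcal P$.
> 3. Append $\{z\}$.

#### 3.1.2 Algorithm A and its properties

**Lemma 2.** *For every neutral and strategy-proof rule,*
$$\sum_{C\in\mathcal C}\frac{2-d(C)/|C|}{\binom n{|C|}}\le1 .$$

**Proof.** Order the voters uniformly at random. Let $X$ be the shortest winning initial segment, let $i$ be its last voter, and put $X'=(N\setminus X)\cup\{i\}$. Since $X\setminus\{i\}$ loses, $X'$ wins. Since $N\setminus X$ loses, $X'$ is the shortest winning final segment.

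For $C\in\mathcal C$, we have $X=C$ exactly when $C$ is an initial segment. This has probability $1/\binom n{|C|}$, and the same is true of the event $X'=C$. Given $X=C$, voter $i$ is uniform on $C$, so $X'\in\mathcal C$ with probability $d(C)/|C|$. By inclusion-exclusion, the sum in the statement is the probability that $X\in\mathcal C$ or $X'\in\mathcal C$. ∎

**Theorem 3.** *Let $f$ be neutral and strategy-proof. Every output of Algorithm A implements $f$. For some choice of $\mathcal P$ and $z$, the output has length at most $(1/4+10/n)M$.*

**Proof.** We check the condition of Lemma 1(a). Let $C'\in\mathcal C$. If $C'$ has a neighbor $C\in\mathcal P$, then it contains the group $N\setminus C$. Otherwise it contains $z$ or is itself listed in step 2. So $C'$ contains some group.

It also meets every listed member of $\mathcal C$. If it misses a group $N\setminus C$ from step 1, then $C'\subseteq C$, so $C'=C$, and $C'$ contains the group just before. Since $\{z\}$ comes last, the condition holds.

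We turn to the length. For $n\le8$, take $\mathcal P=\emptyset$. The length is at most $M+1\le10M/n$, because $M\ge n$.

For $n\ge9$, put each member of $\mathcal C$ in $\mathcal P$ independently with probability $p=4/n$. Choose $z$ uniformly and independently. Step 1 contributes at most $8M/n$ groups in expectation. A coalition of size $s$ with $d$ neighbors is listed in step 2 with probability
$$(1-p)^d\Big(1-\frac sn\Big)=(1-p)^d\,\frac{\binom{n-1}{s}}{\binom ns}.$$
Let $Q=\binom{n-1}{\lfloor (n-1)/2\rfloor}$. We claim that
$$(1-p)^d\binom{n-1}s\le\frac Q2\Big(2-\frac ds\Big).\tag{1}$$

**Case 1:** $s\ge n/4$. Then $(1-p)^d\le e^{-d/s}\le1-d/(2s)$, because $0\le d/s\le1$. Since $\binom{n-1}s\le Q$, inequality (1) follows.

**Case 2:** $s<n/4$. Then $s\le(n-1)/4\le(n-3)/3$, so $2\binom{n-1}s\le\binom{n-1}{s+1}\le Q$. Since $2-d/s\ge1$, inequality (1) follows again.

By (1) and Lemma 2, step 2 contributes at most $Q/2$ groups in expectation. As $Q=\lceil n/2\rceil M/n$, the expected length is at most
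$$\frac{8M}n+\Big(\frac14+\frac1{4n}\Big)M+1\le\Big(\frac14+\frac{10}n\Big)M .$$
Some choice does at least as well as the average. ∎

Theorem 3, Lemma 1(b) and [2, Proposition 1] prove part 1 of Theorem 2.

### 3.2 Rules that have no short sequence

#### 3.2.1 Tie-breaking rules

Give every voter weight one, except that voter 1 has weight two if $n$ is odd. The total weight is $2q$, where $q=\lceil n/2\rceil$. A **tie** is a set of weight $q$. A **tie-breaking rule** declares winning all sets of weight above $q$, together with exactly one set from each complementary pair of ties. By Theorem 1, it is neutral and strategy-proof.

Let $\mathcal X$ be the family of ties containing voter 1, and let
$$P=|\mathcal X|=\binom{n-1}{\lfloor n/2\rfloor-1}.$$
There are $2^P$ tie-breaking rules, each determined by its outcomes on $\mathcal X$. We have $P=M/2$ for even $n$ and $P=(1-1/n)M/2$ for odd $n$. In both cases $M\le3P$.

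**Theorem 4.** *At most a fraction $2^{-P/250}$ of the tie-breaking rules satisfy $L(f)\le P/32$.*

This proves part 2 of Theorem 2. It also shows that all the remaining tie-breaking rules have $L(f)>|\mathcal C|/96$. For these rules, no sequence improves on the list of minimal winning coalitions by more than a constant factor.

A direct count would spend $n$ bits on each group. We make two savings. First, the order of the groups need not be recorded. Second, the groups can be taken from a fixed family of only $O(M)$ sets.

#### 3.2.2 Loads determine outcomes

Say that a list **covers** $\mathcal X$ if some group is unanimous at each profile $X\in\mathcal X$. For such a list, let $\sigma(X)$ be the first unanimous group at $X$. The **load** of a group $S$ is the number of $X\in\mathcal X$ with $\sigma(X)=S$.

**Lemma 3.** *Suppose two lists cover $\mathcal X$, are orderings of the same family of distinct groups, and give each group the same load. Then they select the same candidate at every $X\in\mathcal X$.*

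**Proof.** Let $\sigma$ and $\sigma'$ be the two maps, and let $r(S)$ be the position of $S$ in the first list. The group $\sigma'(X)$ is unanimous at $X$, so $r(\sigma(X))\le r(\sigma'(X))$. Equality of the loads gives
$$\sum_{X\in\mathcal X}r(\sigma(X))=\sum_{X\in\mathcal X}r(\sigma'(X)).$$
Every one of the inequalities is therefore an equality, and $\sigma=\sigma'$. ∎

#### 3.2.3 Removing small groups

The **depth** of a set $S$ is $q-w(S)$. Fix $D=4096$. A set is **shallow** if its depth is in $\{0,\dots,D-1\}$, and **deep** if its depth is at least $D$. No set contains another set of the same depth. By Sperner's theorem, there are at most $M$ sets of each depth, and so at most $DM$ shallow sets.

**Lemma 4.** *For every sequential unanimity rule of length $K$, there is a list of at most $K+0.007P$ distinct shallow groups that covers $\mathcal X$ and gives the same outcomes on $\mathcal X$.*

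**Proof.** Let $\sigma$ be the map of the given sequence. For $X\in\mathcal X$, let $W(X)$ be the one of $X$ and $N\setminus X$ that contains $\sigma(X)$. It has depth zero. Groups of negative depth are split at every tie, so we delete them.

Form a family $\mathcal R$ by taking each set of depth one independently with probability $\rho=1/512$. Call $X\in\mathcal X$ **exceptional** if $\sigma(X)$ is deep and no $Y\in\mathcal R$ satisfies $\sigma(X)\subseteq Y\subseteq W(X)$.

If $\sigma(X)$ is deep, then $W(X)\setminus\sigma(X)$ contains at least $D-2$ voters of weight one. Removing any one of them from $W(X)$ gives a set of depth one containing $\sigma(X)$. Thus $X$ is exceptional with probability at most $e^{-\rho(D-2)}$. If $E$ denotes the number of exceptional ties, then
$$\mathbb E\big[|\mathcal R|+E\big]\le\rho M+e^{-\rho(D-2)}P\le\Big(\frac3{512}+e^{-4094/512}\Big)P<0.007P .$$
Fix a family $\mathcal R$ with $|\mathcal R|+E<0.007P$.

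Keep each shallow group in its place. Replace each deep group $S$ by a block consisting, in any order, of

- all $Y\in\mathcal R$ that contain $S$, and
- the sets $W(X)$ for the exceptional $X$ with $\sigma(X)=S$.

We check that the outcome at each $X\in\mathcal X$ is unchanged. Let $S=\sigma(X)$. The groups preceding $S$ are split at $X$. Their replacements are supersets of them, so these are split too. If $S$ is shallow, it still decides. If $S$ is deep, its block contains a subset of $W(X)$, which is unanimous. Every unanimous group in that block contains $S$, and so prefers the same candidate as $S$.

Finally, keep only the first occurrence of each group. All remaining groups are shallow, and there are at most $K+|\mathcal R|+E$ of them. ∎

**Proof of Theorem 4.** Let $f$ be a tie-breaking rule with $L(f)\le P/32$. Apply Lemma 4, and delete the groups with load zero. Since $1/32+0.007<1/26$, we obtain a list of $k\le P/26$ shallow groups that agrees with $f$ on $\mathcal X$.

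By Lemma 3, $f$ is determined by the unordered family of these groups and their loads. There are at most $\binom{3DP}k$ choices for the family. The loads are $k$ positive integers with sum $P$, so there are $\binom{P-1}{k-1}\le\binom Pk$ choices for them.

We use the standard bound $\sum_{k\le y}\binom mk\le(em/y)^y$, valid for real $0<y\le m$. The number of rules in question is at most
$$\Big(\sum_{k\le P/26}\binom{3DP}k\Big)\Big(\sum_{k\le P/26}\binom Pk\Big)\le\big(3D\cdot26^2e^2\big)^{P/26}.$$
Now $3D\cdot26^2e^2<8{,}306{,}688\times7.4<0.92\times2^{26}$. Hence the number is at most $0.92^{P/26}\,2^P\le2^{-P/250}\,2^P$. ∎

### 3.3 Weighted rules

#### 3.3.1 Algorithm B and its properties

A **score** on $B\subseteq N$ is a function $u:2^B\to\mathbb R$ that is non-decreasing under inclusion and satisfies $u(B\setminus X)=-u(X)$.

**Definition 2.** Let $B_1,B_2$ be non-empty sets that partition $N$. A rule is a **two-district rule** on $(B_1,B_2)$ if there are scores $u_1$ on $B_1$ and $u_2$ on $B_2$ such that
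$$u_1(X\cap B_1)+u_2(X\cap B_2)$$
is never zero, and is positive exactly when $X$ wins.

Two-district rules are neutral and strategy-proof by Theorem 1. A weighted rule is a two-district rule on every such partition, with $u_j(S)=w(S)-w(B_j\setminus S)$.

> **Algorithm B.** **Input:** scores $u_1$ and $u_2$. **Output:** a list.
>
> 1. For $j=1,2$, collect the sets $S\subseteq B_j$ with $u_j(S)>0$.
> 2. Output all of them in non-increasing order of score.

**Theorem 5.** *For every two-district rule $f$ on $(B_1,B_2)$, the output of Algorithm B implements $f$. Consequently, $L(f)\le2^{|B_1|-1}+2^{|B_2|-1}$.*

**Proof.** The listed sets are non-empty, because $u_j(\emptyset)\le0$. At most one of $S$ and $B_j\setminus S$ is listed, which gives the count.

Let $C\in\mathcal C$ and $x_j=u_j(C\cap B_j)$. Without loss of generality, $x_1\ge x_2$. Since $x_1+x_2>0$, we have $x_1>0$ and $x_1>-x_2$. In particular, $C\cap B_1$ is listed. A listed set $S\subseteq B_j$ that misses $C$ has score
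$$u_j(S)\le u_j(B_j\setminus C)=-x_j<x_1,$$
so it comes after $C\cap B_1$. Lemma 1 now applies. ∎

Splitting the voters as evenly as possible proves part 3 of Theorem 2.

#### 3.3.2 Lower bounds

For two equal districts, Theorem 5 gives $2^{n/2}$. This is the right order of magnitude.

**Proposition 2.** *Let $n=2k$ and $|B_1|=|B_2|=k$. As $n\to\infty$, some two-district rule on $(B_1,B_2)$ has $L(f)\ge(1/2-o(1))\,2^{n/2}$.*

**Proof.** Let $\mathcal H_j$ consist of the subsets of $B_j$ of size above $k/2$, together with those of size exactly $k/2$ that contain a fixed voter of $B_j$. It contains one set from each complementary pair, so it has $h=2^{k-1}$ members.

Enumerate $\mathcal H_j$ as $H_{j,1},\dots,H_{j,h}$ in any order of non-decreasing size. Put
$$u_1(H_{1,r})=2r-1,\qquad u_2(H_{2,r})=2r,$$
and give complements the opposite values. Larger sets receive larger values, so these are scores. Their sum is always odd, so they define a two-district rule.

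The set $H_{1,r}\cup(B_2\setminus H_{2,t})$ wins exactly when $r>t$. Thus $H_{1,r}$ wins in $r-1$ of these combinations, and $t$ of the combinations involving $H_{2,t}$ lose. The rule therefore determines both enumerations.

There are at most $k+1$ sizes, so each $\mathcal H_j$ has at least $h!/(k+1)^h\ge\big(h/(e(k+1))\big)^h$ admissible enumerations. We obtain at least $2^{(1-o(1))nh}$ different rules. There are at most $2^{nK}$ lists of length at most $K$, so one of these rules has $L(f)\ge(1-o(1))h$. ∎

The rules in this proof need not be weighted. For weighted rules we have a weaker bound, which is still exponential.

**Proposition 3.** *Majority rule with $n=2m+1$ voters satisfies*
$$L(f)\ge\frac{(4/3)^{(3n-1)/4}}{(n+1)(m+2)}=\Omega(1.24^n).$$

**Proof.** Fix a sequence for $f$. For each of the $M$ coalitions $C\in\mathcal C$, let $S(C)$ be the first group contained in $C$.

Let $C$ and $C'$ be neighbors with $C\cap C'=\{i\}$, labeled so that $S(C)$ comes no later than $S(C')$. By Lemma 1(a), $C'$ meets $S(C)$, so $i\in S(C)$. There are $(m+1)M/2$ pairs of neighbors, and $(C,i)$ determines the pair. Hence
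$$\sum_{C\in\mathcal C}|S(C)|\ge\frac{(m+1)M}2 .$$

Let $y$ be the number of coalitions with $|S(C)|\ge(m+1)/2$. For these, $|S(C)|\le m+1$, and for the others $|S(C)|\le m/2$. The sum is thus at most $mM/2+y(m+2)/2$, which gives $y\ge M/(m+2)$.

A group of size $s\ge(m+1)/2$ is contained in
$$\binom{n-s}m\le3^{n-s}2^{-m}\le3^{(3m+1)/2}2^{-m}$$
members of $\mathcal C$. Dividing $y$ by this number and using $M\ge2^n/(n+1)$ gives the result. ∎

### 3.4 Essential sequential unanimity rules

A sequence is **essential** if deleting any group other than the last changes the rule. Every shortest sequence is essential. Section 3.1.4 of [2] asks whether the outputs of Algorithm 1 always are.

**Proposition 4.** *There is a rule with seven voters on which Algorithm 1 can output a sequence that is not essential.*

**Proof.** We write $134$ for $\{1,3,4\}$, and so on. The rule with sequence $(12,34,56,23,45,7)$ has
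$$\mathcal C=\{12,\ 134,\ 234,\ 235,\ 236,\ 245,\ 1356,\ 1456,\ 1357,\ 2467\}.$$
Begin Algorithm 1 as follows.

| Choice | Coalitions discarded |
|---|---|
| $z=7$ | $1357,\ 2467$ |
| $14$ | $134,\ 1456$ |
| $34$ | $234$ |
| $45$ | $245$ |

Each chosen pair is a proper subset of an undiscarded coalition and meets all coalitions discarded before it. It is inclusion-minimal because it has only two voters. Complete the run in any way.

In the output, $34$ and $45$ precede $14$. The only members of $\mathcal C$ containing $14$ are $134$ and $1456$, and these contain $34$ and $45$ respectively. So $14$ is never the first group contained in a member of $\mathcal C$. By Lemma 1(a), it can be deleted. ∎

## 4 Indifferences

We now use the full domain of [2, Section 4]. A profile is a vector $r\in\{-1,0,1\}^N$, where $1$ stands for $a$, $-1$ for $b$, and $0$ for indifference. An outcome is also in $\{-1,0,1\}$, with $0$ denoting a tie. A voter with a strict preference ranks a tie between the two candidates. An indifferent voter cannot gain by misreporting.

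Strategy-proofness then says that $f$ is non-decreasing in each coordinate. Neutrality says that $f(-r)=-f(r)$.

The rules proposed in [2] for this domain fall back on a default rule, which is itself assumed to be neutral and strategy-proof. They therefore do not give a characterization. The default can be dispensed with if each group has two tiers. The argument is elementary, and rests on the familiar description of a game with abstention by its minimal winning profiles (see [7] for such games).

**Definition 3.** A **two-tier group** is a pair $(S,T)$ with $\emptyset\ne S\subseteq T\subseteq N$. It **endorses** a candidate if all voters in $S$ strictly prefer that candidate and no voter in $T$ strictly prefers the other. A **two-tier sequential unanimity rule** is given by a possibly empty sequence of such groups. It selects the candidate endorsed by the first group that makes an endorsement, and declares a tie if no group does.

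Let $t_j$ be the number of vectors in $\{-1,0,1\}^n$ with sum $j$. By the local central limit theorem, both $t_0$ and $t_1$ are asymptotic to $3^n\sqrt{3/(4\pi n)}$.

**Theorem 6.** *A rule on the full domain is strategy-proof and neutral if and only if it is a two-tier sequential unanimity rule with at most $t_0$ groups. The majority rule $f(r)=\operatorname{sign}(\sum_ir_i)$ needs at least $t_1$ groups, so the bound is asymptotically exact.*

**Proof.** Represent $(S,T)$ by the vector $v$ equal to $1$ on $S$, to $0$ on $T\setminus S$, and to $-1$ elsewhere. The group endorses $a$ when $r\ge v$, and $b$ when $-r\ge v$. These cannot both hold, since $S\neq\emptyset$.

A two-tier rule is neutral by construction. Suppose that $r\le r'$ and that group $k$ decides for $a$ at $r$. It also endorses $a$ at $r'$. No earlier group endorses $b$ at $r'$, since it would then do so at $r$. Thus $f(r)=1$ implies $f(r')=1$. Symmetrically, $f(r')=-1$ implies $f(r)=-1$. So $f$ is non-decreasing.

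Conversely, let $f$ be neutral and strategy-proof. List the minimal vectors $v$ with $f(v)=1$. Each has a coordinate equal to $1$, because $f(0)=0$, and so represents a two-tier group. Some listed group endorses $a$ exactly when $f(r)=1$, and some listed group endorses $b$ exactly when $f(r)=-1$. The list therefore defines $f$. Its vectors are pairwise incomparable. By the theorem of de Bruijn, Tengbergen and Kruyswijk [6], such a family in $\{-1,0,1\}^n$ has at most $t_0$ members.

Finally, take any sequence for majority rule. No group can make an endorsement at a profile with sum zero. Each listed vector must therefore have sum at least one, since otherwise it lies below such a profile. Every profile with sum one lies above a listed vector, and so equals it. ∎

## 5 Conclusion

With strict preferences, every neutral and strategy-proof rule is a sequential unanimity rule of length $O(2^n/\sqrt n)$, and this order cannot be improved. Almost all tie-breaking rules gain only a constant factor from being written sequentially. Weighted rules can always be written with $O(2^{n/2})$ groups.

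Two gaps remain. Asymptotically, we have located the worst-case length only between $M/64$ and $M/4$. We have also not shown that $2^{n/2}$ is the right order for weighted rules. For majority rule, our bounds are $\Omega(1.24^n)$ and $O(2^{n/2})$, and the true rate of growth is open.
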